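# The inverse 2-median problem on a path is as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inverse $p$-median problem, nonnegative customer weights are to be changed as cheaply as possible so that $p$ given suppliers become optimal. On trees a greedy algorithm solves the case $p=1$, and Burkard, Pleschiutschnig and Zhang left the case $p=2$ open. We show that, with vertex-dependent costs, this case is as hard as general linear programming, even on a path with unit edge lengths. Every nonempty rational polytope in the unit cube whose constraint matrix has $N$ nonzero entries, all $\pm1$, is affinely isomorphic to the set of optimal solutions of an instance with $O(N\log N)$ vertices. Conversely, on a tree with $n$ vertices and unit edge lengths the problem is a linear program with $O(n\log^3 n)$ nonzero coefficients. Thus, for unit edge lengths and integer data, the budget version of the problem and the solution of linear inequalities in bounded variables reduce to each other in nearly linear time. The budget version is P-complete. The hardness extends to every fixed $p\ge2$ and to continuous problems under any norm.

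*MSC:* 90B80; 90C05; 90C60

*Keywords:* Location problem; 2-Median; Inverse optimization; Linear programming; Nearly linear reduction

## 1. Introduction and problem statement

Inverse median problems go back to Burkard, Pleschiutschnig and Zhang [3]. These authors wrote the discrete problem with a fixed number of suppliers as a linear program, and gave $O(n\log n)$ greedy algorithms for one supplier in a tree or in the rectilinear plane. They named the inverse 2-median problem on trees as an open question. For one supplier, fast algorithms were later found for cycles with unit costs [4] and for block graphs with equal lengths in each block [14], and the time for trees was reduced to $O(n)$ [7]. Baroughi Bonab et al. [1] treated two suppliers in a tree in a different model, in which edge lengths are changed.

For two suppliers and variable weights we know of nothing beyond the linear program of [3], which has about $n^2/2$ dense constraints. It can now be solved in strongly polynomial time, because every linear program can; see Li et al. [13], who improve the first such algorithm, due to OpenAI. This leaves the question whether the tree structure makes the problem any easier than a general linear program.

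We show that it does not, even if the customers are the points $0,1,\dots,n$ of a line. Every system of linear inequalities with integer data and bounded variables can be encoded in such an instance of nearly linear size. In the other direction, we give a linear program of nearly linear size for all trees with unit edge lengths. For these trees, the budget version of the problem therefore has the complexity of linear programming up to logarithmic factors (Theorem 4.3).

The closest results of this kind concern two-commodity flows (Itai [11], and Ding et al. [6] in nearly linear time), three-way transportation problems [5], and relaxations of NP-hard problems [15]. From this work we take two devices: expanding coefficients in binary, and using the objective function to make inequalities tight. In those problems the pattern of a matrix can be copied into a graph or a table. A path with unit lengths offers no such freedom, so the pattern has to be stored in the weights and costs.

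Let $G=(V,E)$ be a graph with distance function $d$. For weights $w\ge0$ and $S\subseteq V$ put
$$F_w(S):=\sum_{v\in V}w_v\,d(v,S),\qquad d(v,S):=\min_{s\in S}d(v,s).$$
A *$p$-median* minimizes $F_w$ among the sets of at most $p$ vertices. We are given initial weights $w^0$, bounds $0\le\underline w\le w^0\le\bar w$, and a set $S_0$ of $p$ vertices. For every vertex we are also given nonnegative costs per unit of increase and of decrease.

**Inverse $p$-median problem.** *Among all weights $w$ with $\underline w\le w\le\bar w$ for which $S_0$ is a $p$-median, find one that can be reached from $w^0$ at least cost.*

Weights that meet these two conditions are called *feasible*. The *budget version* asks for feasible weights whose cost does not exceed a given number.

Section 2 derives an optimality criterion for paths, in which the map $q\mapsto2q \bmod 1$ appears. Section 3 uses this map to encode a system of inequalities. Section 4 contains the linear program for trees and the equivalence.

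## 2. The 2-median problem on a path

Let the path have the vertices $0,\dots,n$, and let edge $e\in\{1,\dots,n\}$ join $e-1$ and $e$ and have length 1. Let $W$ be the total weight. We call
$$q_e:=w_0+\dots+w_{e-1}$$
the *level* of $e$. If the weights are laid end to end on $(0,W]$, the point $\theta$ belongs to the vertex
$$Q(\theta):=|\{e: q_e<\theta\}|.$$

Cut the weight at $\theta$ and serve each part from its median. This is a continuous form of the usual edge deletion method for 2-medians in trees, see [8]. The suppliers and the cost are
$$S_w(\theta):=\Big\{Q\big(\tfrac\theta2\big),\,Q\big(\tfrac{W+\theta}2\big)\Big\},$$
$$\Phi_w(\theta):=\int_0^\theta\big|Q(t)-Q\big(\tfrac\theta2\big)\big|\,dt+\int_\theta^W\big|Q(t)-Q\big(\tfrac{W+\theta}2\big)\big|\,dt .$$
Further, put
$$\varphi_w(\theta):=2Q(\theta)-Q\big(\tfrac\theta2\big)-Q\big(\tfrac{W+\theta}2\big).$$

**Lemma 2.1** (Optimality criterion).

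(a) *A pair $S$ is a 2-median if and only if $F_w(S)=\min_{0\le\theta\le W}\Phi_w(\theta)$.*

(b) *$\Phi_w(\theta)=\Phi_w(0)+\int_0^\theta\varphi_w(t)\,dt$.*

(c) *If $\varphi_w(\theta)=0$, then $F_w(S_w(\theta))=\Phi_w(\theta)$.*

**Proof.** We have $F_w(S)=\int_0^Wd(Q(t),S)\,dt$, so $F_w(S_w(\theta))\le\Phi_w(\theta)$. Since $Q$ is nondecreasing, the left supplier of any pair $S$ serves an initial interval $(0,\theta]$ and the right one serves the rest. Replacing the two suppliers by the medians of these parts gives $F_w(S)\ge\Phi_w(\theta)$. This proves (a).

With $\Lambda(\theta):=\int_0^\theta Q(t)\,dt$, monotonicity gives
$$\Phi_w(\theta)=2\Lambda(\theta)-2\Lambda\big(\tfrac\theta2\big)-2\Lambda\big(\tfrac{W+\theta}2\big)+\Lambda(W),$$
and (b) follows.

If $\varphi_w(\theta)=0$, then $Q(\theta)$ is the midpoint of $S_w(\theta)$. The cut at $\theta$ then assigns all weight to a nearest supplier, which proves (c). □

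Call $e$ a *lower* edge if $q_e<W/2$, and an *upper* edge otherwise. Its *image* is $q_e':=2q_e$ in the first case and $q'_e:=2q_e-W$ in the second. For $0<\theta\le W$ we have
$$Q\big(\tfrac\theta2\big)=|\{e\text{ lower}:q'_e<\theta\}|,\qquad Q\big(\tfrac{W+\theta}2\big)=|\{e\text{ lower}\}|+|\{e\text{ upper}:q'_e<\theta\}|. \tag{1}$$
Consequently
$$\varphi_w(\theta)=|\{e\text{ upper}\}|-2\,|\{e:q_e\ge\theta\}|+|\{e:q'_e\ge\theta\}|. \tag{2}$$
Thus the slope of $\Phi_w$ rises by 2 at every level and falls by 1 at every image.

## 3. The inverse 2-median problem on a path

A system $Ax\ge b$ with $m$ rows and $k$ variables is in *normal form* if

- $A$ has entries $0,\pm1$ and no zero row,
- $b$ is rational with $|b_i|\le2k$,
- rows $1,\dots,k$ read $x_j\ge0$, and rows $k+1,\dots,2k$ read $-x_j\ge-1$.

The bound on $b$ is no restriction, since $|(Ax)_i|\le k$ on the unit cube. General systems are brought into normal form in Section 4. Let $P$ be the solution set and $N$ the number of nonzero entries of $A$. Put
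$$J_{2i-1}:=\{j:A_{ij}=-1\},\qquad J_{2i}:=\{j:A_{ij}=1\}\qquad(i=1,\dots,m).$$
Note that $J_1=\emptyset$.

The idea of the construction is as follows. For $W=1$, passing from a level to its image deletes the first binary digit. We give each nonzero entry of $A$ a level whose digits name first its column and then its row. Entries of one column are then neighbours on the path and can be displaced together. If many pairs are to remain 2-medians, every displacement must be passed on to the edges near the image. When the column digits have all been deleted, the displacements belonging to one row have met and have been added. Routing by shifting an address is familiar from the perfect shuffle [16].

### 3.1. The path

Write $j-1$ with $\lceil\log_2k\rceil$ binary digits, replace each 0 by 01 and each 1 by 10, and put $00000110$ in front. This gives the *code word* $u_j$ of variable $j$. Its length is $K:=8+2\lceil\log_2k\rceil$.

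Let $\ell$ be the least integer with $2^\ell>128(4m+1)$. The *terminals* are the numbers
$$\tau_r:=\tfrac12+(2r+1)2^{-\ell}\in\big(\tfrac12,\tfrac12+\tfrac1{128}\big),\qquad r=0,\dots,2m .$$
For a binary word $u$, let $[u,r]\in(0,1)$ be the number whose binary digits are those of $u$ followed by the $\ell$ digits of $\tau_r$. Its last digit is 1, so it determines $u$ and $r$. We call the length $|u|$ its *height*.

We choose some of these numbers as *sites*, and give each site $\sigma$ a *mass* $\lambda(\sigma)$.

- *Main sites.* For $r=1,\dots,2m$ take all $[u,r]$ such that $u$ is empty or a suffix of some $u_j$ with $j\in J_r$. They have mass 2. The main sites $[u_j,r]$ are the *sources of block $j$*.
- *Feeders.* Let $[u,r]$ be a main site that is not a source, and let $\alpha$ be a digit such that $[\alpha u,r]$ is not a main site. For every suffix $y$ of $0000010$, including the empty one, take $[y\alpha u,r]$ with mass $2^{|y|+1}$. The site with $y=0000010$ is a *source of block 0*.
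- *Counterweight.* Let $L$ be the total mass of the main and feeder sites greater than $1/2$. Take $\tau_0$, $[1,0]$, $[11,0]$, $[111,0]$ with masses $L,2L,4L,8L$. The last of these is also called a source.

The main words for a fixed $r$ are closed under taking suffixes. Hence $u$ is the longest main suffix of a feeder word $y\alpha u$, and no site is listed twice. All masses are even, and $L\ge4m$. All heights are at most $H:=K+7$.

Sites that are not sources are called *nodes*. The *double* of $\sigma$ is $2\sigma\bmod1$. If $\sigma$ is not a terminal, its double is a node $\nu$, and we call $\sigma$ a *child* of $\nu$. A main node has two children of mass 2. Every other node has one child, of twice its own mass. In both cases
$$\sum_{\sigma\text{ child of }\nu}\lambda(\sigma)=2\lambda(\nu). \tag{3}$$

**Lemma 3.1.**

(a) *The blocks $0,1,\dots,k$ are nonempty and follow one another in this order in $(\frac1{64},\frac1{32})$.*

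(b) *All nodes lie in $(\frac1{32},\frac{15}{16})$, and $[111,0]$ lies in $(\frac{15}{16},\frac{31}{32})$.*

(c) *The terminals are the only sites in $(\frac12,\frac{33}{64})$. Their doubles lie in $(0,\frac1{64})$.*

The proof is an inspection of digits and is given in the appendix.

Let $n$ be the total mass. We go through the sites in increasing order and assign to each site $\sigma$ the next $\lambda(\sigma)$ edges of the path $0,\dots,n$. There are at most $2m+KN$ main sites, the feeders of each have bounded total mass, and the counterweight has mass $15L$. Therefore $n=O(N\log N)$.

### 3.2. Weights with many 2-medians

Put
$$\varepsilon:=2^{-\ell-H},\qquad\rho_t:=4^{-t}\varepsilon/16,\qquad\delta:=2^{-K}\rho_H .$$
Then $k\delta\le\rho_H$, and $2^H$ and $1/\delta$ are bounded by polynomials in $N$. All sites and their doubles are multiples of $\varepsilon$. None of them is a multiple of $1/64$, since their denominators are at least $2^{\ell-1}$.

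Let $x\in[0,1]^k$. For a main site define
$$\eta_x([u,r]):=\delta\sum\{x_j: j\in J_r,\ u\text{ is a suffix of }u_j\},$$
and let $\eta_x:=0$ on all other sites. Then $0\le\eta_x\le k\delta$, and the value at a node is the sum of the values at its children.

We define weights $w(x)$ of total weight 1 through their levels. If $\sigma$ has height $t$, the first half of its edges get the level $\sigma+\eta_x(\sigma)-\rho_t$, and the second half get the level $\sigma+\eta_x(\sigma)+\rho_t$. These levels lie within $\varepsilon/8$ of $\sigma$. So they lie in $(0,1)$ and are nondecreasing along the path, which means that $w(x)\ge0$. Put $\hat w:=w(0)$.

For arbitrary weights $w$, put $\omega:=W-1$, and let the *displacement* $\eta(\sigma)$ be the mean level of the edges of $\sigma$ minus $\sigma$. For $w=w(x)$ we have $\eta=\eta_x$. Call $w\ge0$ *regular* if $|\omega|\le\varepsilon/8$ and every level is within $\varepsilon/8$ of its site. All $w(x)$ are regular, and so are all small nonnegative perturbations of $\hat w$.

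Let $\nu_1<\dots<\nu_M$ be the nodes. We separate them by the points
$$\theta_0:=\tfrac1{32},\qquad\theta_i:=\nu_i+\tfrac\varepsilon2\quad(0<i<M),\qquad\theta_M:=\tfrac{15}{16},$$
and put $S_i:=S_{\hat w}(\theta_i)$. By Lemma 3.1 we have $S_0=\{0,s\}$, where $s$ is the right end of the last edge of $\tau_{2m}$. This pair is to become a 2-median.

**Lemma 3.2.** *For regular $w$ we have $\varphi_w(\theta_i)=0$ and $F_w(S_i)=\Phi_w(\theta_i)$ for $i=0,\dots,M$. For all $w$, regular or not, and $i=1,\dots,M$,*
$$F_w(S_i)-F_w(S_{i-1})=\sum_{\sigma\text{ child of }\nu_i}\lambda(\sigma)\big(2\eta(\sigma)-\lfloor2\sigma\rfloor\,\omega\big)-2\lambda(\nu_i)\,\eta(\nu_i). \tag{4}$$

**Proof.** Let $w$ be regular. An edge $e$ of $\sigma$ is an upper edge exactly if $\sigma>1/2$. Its image $2q_e-\lfloor2\sigma\rfloor W$ lies within $3\varepsilon/8$ of the double of $\sigma$. Each $\theta_i$ has distance at least $\varepsilon/2$ from all sites and doubles. Hence (1) gives $S_w(\theta_i)=S_i$.

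There are $L+15L$ upper edges. Beyond $\theta_M$ there are $8L$ levels and no images, so $\varphi_w(\theta_M)=0$ by (2). Between $\theta_{i-1}$ and $\theta_i$, the only levels are those of the edges of $\nu_i$, and the only images are those of the edges of its children. By (2) and (3), $\varphi_w(\theta_{i-1})=\varphi_w(\theta_i)$. Thus all these values vanish, and Lemma 2.1(c) applies.

Integrating $\varphi_w$ over $[\theta_{i-1},\theta_i]$ now gives
$$F_w(S_i)-F_w(S_{i-1})=2\sum_{e\text{ of }\nu_i}(\theta_i-q_e)-\sum_{e\text{ of a child}}(\theta_i-q'_e).$$
The mean image of the edges of a child $\sigma$ is $\nu_i+2\eta(\sigma)-\lfloor2\sigma\rfloor\omega$. Together with (3), this yields (4) for regular $w$.

Both sides of (4) are affine functions of $w$, and the regular weights have nonempty interior in $\mathbb R^{n+1}$. So (4) holds everywhere. □

**Lemma 3.3.** *For every $x\in[0,1]^k$, all the pairs $S_0,\dots,S_M$ are 2-medians for $w(x)$.*

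**Proof.** For $w=w(x)$ the right-hand side of (4) is zero. So all $F_w(S_i)=\Phi_w(\theta_i)$ have the same value. By Lemma 2.1(a) it remains to show that this value is the minimum of $\Phi_w$.

On $[0,\frac1{64}]$ we have $Q=0$ and therefore $\varphi_w\le0$. The intervals $[\frac1{64},\theta_0]$ and $[\theta_M,1]$ contain no images, so $\varphi_w$ is nondecreasing on each of them. Hence $\varphi_w\le0$ to the left of $\theta_0$, and $\varphi_w\ge0$ to the right of $\theta_M$.

Now consider $[\theta_{i-1},\theta_i]$. Let $t<H$ be the height of $\nu_i$, and put $y:=\nu_i+\eta(\nu_i)$. The levels in this interval are $y\pm\rho_t$. The images are $\nu_i+2\eta(\sigma)\pm\rho_t/2$ for the children $\sigma$. Since $0\le\eta(\sigma)\le\eta(\nu_i)$, we have
$$|2\eta(\sigma)-\eta(\nu_i)|\le\eta(\nu_i)\le\rho_H<\rho_t/2 .$$
So these images lie strictly between $y-\rho_t$ and $y+\rho_t$. It follows that $\Phi_w$ is constant on $[\theta_{i-1},y-\rho_t]$, concave on $[y-\rho_t,y+\rho_t]$, and constant on $[y+\rho_t,\theta_i]$. It therefore does not fall below its common value at the two ends. □

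### 3.3. The costs

We choose the costs so that a cheapest solution keeps all the pairs $S_i$ optimal. Put
$$\gamma_v:=\sum_{i=1}^M\big(d(v,S_i)-d(v,S_0)\big).$$
These are integers with $|\gamma_v|\le n^2$. We distinguish three kinds of vertices.

- The *row vertex* $v_i$, $i=1,\dots,m$, lies between the edges of $\tau_{2i-1}$ and those of $\tau_{2i}$.
- The *rigid* vertices are $0$, $n$, the vertex between $\tau_0$ and $\tau_1$, and all vertices between two edges of the same site or of the same block.
- All other vertices are *free*.

The weight of an inner vertex is the difference of two consecutive levels. Using $J_1=\emptyset$, we obtain for $x\in[0,1]^k$
$$w_{v_i}(x)=\hat w_{v_i}+\delta(Ax)_i,\qquad w_v(x)=\hat w_v\ \ (v\text{ rigid}),\qquad|w_v(x)-\hat w_v|\le k\delta\ \ (v\text{ free}). \tag{5}$$

**Lemma 3.4.** *Every row vertex $v$ has $\gamma_v\ge1$.*

**Proof.** Take $Q$ with respect to $\hat w$. The left supplier of each $S_i$ is at most $Q(\frac12)$. The right supplier is at least $Q(\frac{33}{64})=s$, and for $i=M$ it is $n>s$. The $L$ edges of $\tau_0$ lie between $Q(\frac12)$ and $v$, so
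$$v-Q(\tfrac12)>L\ge4m>s-v>0 .$$
Thus $d(v,S_i)\ge s-v=d(v,S_0)$ for all $i$, with strict inequality for $i=M$. □

We charge the same amount $c_v$ per unit of increase and of decrease:

| vertex $v$ | initial weight $w^0_v$ | cost $c_v$ |
|---|---|---|
| row vertex $v_i$ | $\hat w_v+\delta b_i$ | $\gamma_v$ |
| rigid | $\hat w_v$ | $\lvert\gamma_v\rvert+1$ |
| free | $\hat w_v-k\delta\,\operatorname{sgn}\gamma_v$ | $\lvert\gamma_v\rvert$ |

A vertex that is not rigid lies between two different sites, so $7\varepsilon/8\le\hat w_v\le63/64$. Hence all initial weights lie in $[0,1]$. The lower bounds are 0. The upper bounds may be taken as 1 or omitted.

Let $Z(w):=\sum_vc_v|w_v-w_v^0|$ be the cost, and put $Z^*:=-\sum_v\gamma_vw^0_v$. By the definition of $\gamma$,
$$Z(w)-Z^*=\sum_{i=1}^M\big(F_w(S_i)-F_w(S_0)\big)+\sum_v\big(c_v|w_v-w^0_v|-\gamma_v(w_v-w^0_v)\big). \tag{6}$$
Every term of the second sum is nonnegative. It is at least $|w_v-\hat w_v|$ for a rigid vertex, and at least $w_v^0-w_v$ for a row vertex. In particular, every feasible $w$ has $Z(w)\ge Z^*$.

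If $x\in P$, then $w(x)$ is feasible and all terms in (6) vanish, by Lemma 3.3 and (5). The next lemma gives the converse, in a form that also covers approximate solutions.

**Lemma 3.5.** *Let $\Delta\ge0$. Suppose that $w\ge0$ satisfies $Z(w)\le Z^*+\Delta$, and $F_w(S_0)\le F_w(S)+\Delta$ for all pairs $S$. Put $x_j:=(w_{v_j}-w^0_{v_j})/\delta$ for $j=1,\dots,k$. Then $(Ax)_i\ge b_i-N^{O(1)}\Delta$ for all $i$. If $\Delta=0$, then $x\in P$ and $w=w(x)$.*

**Proof.** The terms of the first sum in (6) are at least $-\Delta$. So every term of either sum has absolute value at most $(M+1)\Delta$. Write $\approx$ for equality up to an error of $N^{O(1)}\Delta$.

We have $w_v\approx\hat w_v$ at every rigid vertex. Let $\hat q_e$ be the levels of $\hat w$. Then $q_e-\hat q_e\approx\eta(\sigma)$ for each edge $e$ of a site $\sigma$. Moreover, there are numbers $\xi_1,\dots,\xi_k$ such that
$$\eta\approx0\text{ on block }0,\qquad\eta\approx\xi_j\text{ on block }j,\qquad\eta([111,0])\approx\omega,\qquad\eta(\tau_0)\approx\eta(\tau_1). \tag{7}$$

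The left-hand side of (4) is $\approx0$. For a main node $\nu$ with children $\sigma,\sigma'$ this gives
$$\eta(\nu)\approx\eta(\sigma)+\eta(\sigma')-\omega/2 . \tag{8}$$
For any other node $\nu$, with child $\sigma$, it gives
$$\eta(\nu)\approx2\eta(\sigma)-\lfloor2\sigma\rfloor\,\omega . \tag{9}$$
When these relations are applied from the sources down to the terminals, errors grow by a factor $O(2^H)$, which is polynomial in $N$.

Along the counterweight, (7) and (9) give $\eta(\tau_0)\approx\omega$. Since $J_1=\emptyset$, both children of $\tau_1$ are feeder sites. Applying (9) to the digits of $0000010$ shows that each has displacement $\approx-2\omega$. So $\eta(\tau_1)\approx-\frac92\omega$ by (8). The last relation of (7) now forces $\omega\approx0$.

It follows that $\eta\approx0$ on all feeders and on the counterweight. By (8), a main site $[u,r]$ has displacement $\approx\sum\xi_j$, where the sum runs over the $j\in J_r$ for which $u$ is a suffix of $u_j$. Hence
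$$w_{v_i}-\hat w_{v_i}\approx\eta(\tau_{2i})-\eta(\tau_{2i-1})\approx(A\xi)_i .$$
The first $k$ rows show that $\xi\approx\delta x$. Since $w_{v_i}-\hat w_{v_i}\ge\delta b_i-(M+1)\Delta$, the first assertion follows.

For $\Delta=0$ all relations are exact. Then $x\in P$, and $w$ has the same total weight and the same levels as $w(x)$. □

The entries of $\hat w$ are multiples of $\delta$, so a final scaling clears the denominators. The construction can be summarized as follows.

**Algorithm 1.** Encodes a system in normal form as an inverse 2-median problem.

1. List the sites with their masses and sort them.
2. Compute $\hat w$ and the pairs $S_0,\dots,S_M$.
3. Compute $\gamma$, the initial weights $w^0$, the costs $c$ and the number $Z^*$.
4. Multiply all weights, all bounds and $Z^*$ by $1/\delta$.

Each function $v\mapsto d(v,S_i)$ has at most three breakpoints, so all $\gamma_v$ are found in one sweep along the path. The algorithm therefore needs $O(n\log n)$ arithmetic operations. We have proved the following.

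**Proposition 3.6.** *Let $Ax\ge b$ be in normal form, with $N$ nonzero entries and solution set $P$. With $O(N\log^2N)$ arithmetic operations one can construct an inverse 2-median problem on a path with $O(N\log N)$ edges of unit length, a number $Z^*$, and vertices $v_1,\dots,v_k$ with the following properties.*

(a) *Every feasible solution costs at least $Z^*$.*

(b) *Reading off the weight changes at $v_1,\dots,v_k$ is an affine bijection from the feasible solutions of cost $Z^*$ onto $P$.*

(c) *If $w\ge0$ costs at most $Z^*+\Delta$ and the prescribed pair is within $\Delta$ of being optimal for $w$, then these weight changes violate no row by more than $N^{O(1)}\Delta$.*

*The costs and initial weights are nonnegative and at most $N^{O(1)}$. They are integers, except that for each $i$ one weight is an integer plus $b_i$. No bounds other than $w\ge0$ are needed, and a common upper bound $N^{O(1)}$ may be imposed.*

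### 3.4. Consequences

The greedy algorithm of [3] for trees amounts to sorting and forming partial sums, and its only division is by 2. Neither feature carries over to two suppliers.

**Corollary 3.7.** *Consider the inverse 2-median problem on paths with $n$ edges of unit length and integer data bounded by a polynomial in $n$.*

(a) *Deciding whether a given budget suffices is P-complete under logarithmic space reductions.*

(b) *For infinitely many $n$ there is an instance whose unique optimal solution has an entry with denominator $3^t$, where $t=\Omega(n/\log n)$.*

**Proof.** (a) The problem is in P by [3]. We use the standard description of the P-complete circuit value problem by inequalities [10]. Fix the inputs and require the output to be 1. Describe a negation by $x+z=1$, and a conjunction of two distinct variables by $z\le x$, $z\le y$, $z\ge x+y-1$. With the inequalities of the unit cube, this gives a system in normal form. All numbers in Algorithm 1 then have $O(\log N)$ digits. They are obtained by testing, counting and summing over polynomially many such numbers, which takes logarithmic space.

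(b) Apply Proposition 3.6 to the system $x_0=1$, $x_{i-1}=x_i+y_i+z_i$, $x_i=y_i=z_i$ for $i=1,\dots,t$. □

**Corollary 3.8.** *Assertions (a) and (b) of Proposition 3.6 hold, with a path of the same order of size, for every fixed $p\ge2$; for $p>2$ some weights are fixed by their bounds. They also hold for the continuous inverse $p$-median problem in $\mathbb R^D$, $D\ge1$, under any norm, with equally spaced customers on a line.*

**Proof.** Impose the upper bound $1/\delta$ on the scaled weights. Extend the path by $n$ vertices of fixed weight 0, and then by $p-2$ vertices of fixed weight $n(n+1)/\delta+1$. Every $p$-median contains these heavy vertices. The other two suppliers can be moved into the old path without loss, and then no heavy vertex serves an old customer. So $S_0$ together with the heavy vertices is a $p$-median exactly if $S_0$ is a 2-median of the old path.

In the continuous case put customer $v$ at the point $vz$, where $z$ is a unit vector. There is a linear functional of norm 1 with value 1 at $z$. It projects arbitrary suppliers onto the line without increasing their distances to the customers. On a line some optimal set of suppliers consists of customers. Hence the feasible weights are the same as on the path. □

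## 4. The inverse 2-median problem in trees

We now reduce in the opposite direction. There is one optimality constraint for each pair of vertices, and these have to be replaced by nearly linearly many. We use the relaxed comparators of Goemans [9], see also [12], and the classical fact that the infimal convolution of two convex sequences is obtained by merging their slopes. The *size* of a linear system is its number of nonzero coefficients.

**Lemma 4.1.** *Let $g_0,\dots,g_s$, $h_0,\dots,h_t$ and $\kappa_0,\dots,\kappa_{s+t}$ be variables, and put $r:=s+t+2$. There is a linear system of size $O(r\log r)$ with bounded integer coefficients, in these and some auxiliary variables, with the following property. If the sequence $\kappa$ is convex, the system can be solved for the auxiliary variables if and only if*
$$\kappa_{i+j}\le g_i+h_j\qquad\text{for all }i,j. \tag{10}$$

**Proof.** Batcher's network [2] merges two sorted lists of lengths $s$ and $t$ with $O(r\log r)$ comparators. Introduce variables $g'_i\le g_i$ and $h'_j\le h_j$, and let the inputs of the network be the differences $g'_i-g'_{i-1}$ and $h'_j-h'_{j-1}$. For a comparator with inputs $x,x'$ introduce outputs $y,y'$ with
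$$y+y'=x+x',\qquad y\le x,\qquad y\le x' .$$
For the final outputs require
$$z_1\le\dots\le z_{s+t},\qquad\kappa_l\le g'_0+h'_0+z_1+\dots+z_l\quad(0\le l\le s+t),$$
with the partial sums as further variables.

In any solution, $(x,x')$ is a convex combination of $(y,y')$ and $(y',y)$. So the input vector of the network is a convex combination of permutations of $z$, and any $l$ inputs have sum at least $z_1+\dots+z_l$. Taking the first $i$ differences of $g'$ and the first $j$ differences of $h'$ gives (10).

Conversely, assume (10), and put
$$g'_i:=\max_j(\kappa_{i+j}-h_j),\qquad h'_j:=\max_i(\kappa_{i+j}-g'_i).$$
These sequences are convex and satisfy $g'\le g$, $h'\le h$ and $\kappa_{i+j}\le g'_i+h'_j$. Their differences form two sorted lists. Let every comparator return the minimum and the maximum. Then $z$ is the merged list. For each $l$, the sum $g'_0+h'_0+z_1+\dots+z_l$ equals $g'_i+h'_j$ for some $i+j=l$, so all constraints hold. □

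Let $T$ be a tree with $n\ge2$ vertices and unit edge lengths. For a point $y$ of $T$, possibly inside an edge, put
$$f(y):=\sum_vw_v\,d(v,y).$$
This function is linear on each edge and, since $w\ge0$, convex along each path.

Root $T$ anywhere and let $W_v$ be the weight of the subtree of $v$. Then $f(v)-f(v')=W-2W_v$ for a vertex $v$ with parent $v'$. Hence $W$, the values of $f$ at vertices and at midpoints of edges, and $\zeta:=F_w(S_0)$ can all be defined by linear equations of total size $O(n)$.

Let $\mu_{ab}$ be the midpoint of the path from $a$ to $b$. Projecting $v$ onto this path shows that
$$d(v,\{a,b\})=d(v,a)+d(v,b)-d(v,\mu_{ab})-\tfrac12d(a,b).$$
Thus $S_0$ is a 2-median if and only if
$$\zeta+f(\mu_{ab})\le f(a)+f(b)-\tfrac W2\,d(a,b)\qquad\text{for all vertices }a\ne b. \tag{11}$$

A tree with $s\ge2$ edges is the union of two subtrees that share one vertex and have at most $2s/3$ edges each. To see this, group the branches at a centroid. We use such splittings in two nested recursions.

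*The outer recursion.* Split the current tree, which has $s$ edges, into $T'$ and $T''$ with common vertex $o$. Pairs inside one part are treated recursively, and for a single edge (11) is written down directly. For the other pairs it suffices, by symmetry, to treat $a\in T'$ and $b\in T''$ with $\mu_{ab}\in T'$.

Let $|y|:=d(y,o)$ be the *depth* of $y$, and put $\tilde f(v):=f(v)-W|v|/2$. The right-hand side of (11) is then $\tilde f(a)+\tilde f(b)$. For each depth $j$ of a vertex of $T''$, introduce a variable $h_j$ with $h_j\le\tilde f(b)$ for all $b\in T''$ of depth $j$.

*The inner recursion.* Root $T'$ at $o$ and split it recursively into pieces. Suppose a piece $R$ with top vertex $r$ is split into $R_1\ni r$ and $R_2$, with common vertex $r'$. If $r'\ne r$, assign to $R$ the path $Y$ from $r$ to $r'$ and the vertex set $X$ of $R_2$. To a piece that is a single edge, assign this edge as $Y$ and its lower end as $X$.

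Every pair under consideration has $a\in X$ and $\mu_{ab}\in Y$ for some piece. Indeed, $\mu_{ab}$ lies on the path from $o$ to $a$ and differs from $a$. Take a smallest piece $R$ containing both points. If it is an edge, we are done. Otherwise $a\notin R_1$, because $R_1$ would then contain the path from $r$ to $a$, and with it $\mu_{ab}$. So $a\in R_2$ and $\mu_{ab}\notin R_2$, which gives $\mu_{ab}\in Y$.

*The constraints of a piece.* Fix $R$ with its $X$ and $Y$, and let $|R|$ be its number of edges. For the points $y\in Y$ of depth $l/2$, $l$ an integer, put $\kappa_l:=\zeta+f(y)$. Continue this convex sequence linearly in both directions.

For any $a\in X$ and $b\in T''$, the path from $a$ to $b$ contains $Y$. Convexity of $f$ along this path gives
$$\kappa_{|a|-|b|}\le\zeta+f(\mu_{ab}),\qquad\text{with equality if }\mu_{ab}\in Y. \tag{12}$$

For each depth $i$ occurring in $X$, introduce a variable $g_i$ with $g_i\le\tilde f(a)$ for all $a\in X$ of depth $i$. Let $I$ be the set of depths of those $b\in T''$ for which $\mu_{ab}\in Y$ for some $a\in X$. It is an interval of at most $3|R|+1$ integers. If $I\ne\emptyset$, we impose
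$$\kappa_{i-j}\le g_i+h_j\qquad\text{for all depths }i\text{ of }X\text{ and all }j\in I. \tag{13}$$
By Lemma 4.1, with $h$ read backwards, this takes size $O(|R|\log(2|R|))$.

If (11) holds, choose all $g_i$ and $h_j$ as large as permitted. Then (12) shows that (13) holds for every piece. Conversely, (13) and the equality case of (12) give (11) for all pairs under consideration.

Both recursions have logarithmic depth, and the pieces at one depth are edge-disjoint. One inner recursion therefore contributes size $O(s\log^2s)$, and the total is $O(n\log^3n)$. The bounds and the cost function add size $O(n)$, when each weight change is written as a difference of two nonnegative variables. We obtain the following.

**Proposition 4.2.** *The inverse 2-median problem on a tree with $n$ vertices and unit edge lengths can be written, in $O(n\log^3n)$ time, as a linear program of size $O(n\log^3n)$. Its constraint coefficients are integers of absolute value $O(n)$. For feasible weights of at most $U$, the auxiliary variables can be chosen of absolute value at most $n^{O(1)}U$.*

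It remains to bring a general system into normal form, which is done by binary expansion as in [5,11]. Let $Ax\ge b$, $0\le x_j\le U$, have size $N$ and integer data of absolute value at most $U$. Put $B:=\lceil\log_2(U+1)\rceil$.

Introduce variables $y_{jt}\in[0,1]$, $t=0,\dots,B$, which stand for $2^{-B-t}x_j$. Link them by $y_{j,t-1}=y_{jt}+y'_{jt}$ and $y'_{jt}=y_{jt}$, and require $y_{j0}\le2^{-B}U$. After division by $4^B$, each row of $Ax$ is a signed sum of distinct variables $y_{jt}$. This is a system in normal form of size $O(NB)$, whose right-hand sides are multiples of $4^{-B}$. Apply Proposition 3.6, take $Z^*$ as the budget, and multiply the weights, bounds and budget by $4^B$.

In the opposite direction, add the budget constraint to the program of Proposition 4.2 and shift the variables so that they are nonnegative. Since paths are trees, this proves our main result.

**Theorem 4.3.** *Consider the following problems, with integer data of absolute value at most $U\ge2$. In each case a solution is to be found, or shown not to exist.*

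(i) *A system $Ax\ge b$, $0\le x_j\le U$, of size $N$.*

(ii) *The budget version of the inverse 2-median problem, with vertex-dependent costs and finite bounds, on a path with $N$ vertices and unit edge lengths.*

(iii) *The same problem on a tree with $N$ vertices and unit edge lengths.*

*An instance of any one of them can be transformed, in time $N(\log NU)^{O(1)}$, into an equivalent instance of any other, with data bounded by $(NU)^{O(1)}$. A solution is recovered by selecting, shifting and scaling coordinates. In particular, for every $\alpha\ge1$, if one of the three problems can be solved with $N^\alpha(\log NU)^{O(1)}$ arithmetic operations, then so can all three.*

### 4.1. Outlook

The hardness results apply to trees with arbitrary edge lengths as well, but Proposition 4.2 uses unit lengths. We do not know whether a formulation of nearly linear size exists for arbitrary lengths.

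The reduction of Section 3 relies on costs that vary from vertex to vertex. It says nothing about uniform costs, or about the question whether any feasible weights exist. In these cases a fast combinatorial algorithm for two suppliers remains possible.

## Appendix

**Proof of Lemma 3.1.** (a) The sources of block 0 begin with the digits $0000010$, and those of block $j$ begin with $u_j$. The code words begin with $0000011$, have equal length, and increase with $j$. Block 0 is nonempty because $J_1=\emptyset$, and block $j$ because $j\in J_{2j}$.

(b) The claim is clear for the counterweight. For the other nodes we must show that their digits begin neither with $00000$ nor with $1111$. Such a node begins with a proper suffix of the word of a source, followed by the first two digits $10$ of a terminal. So it suffices to show that the word of a source in a block, followed by $10$, does not contain $1111$ and contains $00000$ only at its start.

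The word $u_j10$ consists of $0000$ followed by pairs $01$ and $10$. Its first run has length 5, and all its other runs have length at most 2.

A source of block 0 gives the word $0000010\,\alpha\,u\,10$, where $u$ is empty or a proper suffix of some $u_j$ with $j\in J_r$. All runs of $u10$ except the first have length at most 2. There are two cases.

- The first run of $u10$ is longer than 2. Then it consists of at most four of the leading zeros of $u_j$. So $[0u,r]$ is a main site, $\alpha=1$, and the run is not extended.
- The first run has length at most 2. The prefix $0000010\,\alpha$ extends it by at most two zeros or by a single digit 1.

In both cases the required property holds.

(c) The doubles of the terminals lie in $(0,\frac1{64})$ by the choice of $\ell$. Any site in $(\frac12,\frac{33}{64})$ has its double in $(0,\frac1{32})$. By (b) this double is not a node, so the site is a terminal. □

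## References

[1] F. Baroughi Bonab, R.E. Burkard, E. Gassner, Inverse p-median problems with variable edge lengths, Math. Methods Oper. Res. 73 (2011) 263–280.

[2] K.E. Batcher, Sorting networks and their applications, in: Proc. AFIPS Spring Joint Computer Conference, 1968, pp. 307–314.

[3] R.E. Burkard, C. Pleschiutschnig, J. Zhang, Inverse median problems, Discrete Optim. 1 (2004) 23–39.

[4] R.E. Burkard, C. Pleschiutschnig, J. Zhang, The inverse 1-median problem on a cycle, Discrete Optim. 5 (2008) 242–253.

[5] J.A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, SIAM J. Optim. 17 (2006) 806–821.

[6] M. Ding, R. Kyng, P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, arXiv:2201.11587, 2022.

[7] M. Galavii, The inverse 1-median problem on a tree and on a path, Electron. Notes Discrete Math. 36 (2010) 1241–1248.

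[8] B. Gavish, S. Sridhar, Computing the 2-median on tree networks in O(n lg n) time, Networks 26 (1995) 305–317.

[9] M.X. Goemans, Smallest compact formulation for the permutahedron, Math. Program. 153 (2015) 5–11.

[10] R. Greenlaw, H.J. Hoover, W.L. Ruzzo, Limits to Parallel Computation: P-Completeness Theory, Oxford University Press, 1995.

[11] A. Itai, Two-commodity flow, J. ACM 25 (1978) 596–611.

[12] V. Kaibel, K. Pashkovich, Constructing extended formulations from reflection relations, arXiv:1011.3597, 2010.

[13] Y. Li, J. Tang, C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[14] K.T. Nguyen, Inverse 1-median problem on block graphs with variable vertex weights, J. Optim. Theory Appl. 168 (2016) 944–957.

[15] D. Průša, T. Werner, LP relaxations of some NP-hard problems are as hard as any LP, in: Proc. 28th ACM-SIAM Symposium on Discrete Algorithms, 2017, pp. 1372–1382.

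[16] H.S. Stone, Parallel processing with the perfect shuffle, IEEE Trans. Comput. C-20 (1971) 153–161.
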